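\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Df}{\mathcal{D}(p_1\|p_0)}
\newcommand{\Dr}{\mathcal{D}(p_0\|p_1)}

\begin{document}

\title{Beyond Pinsker's Inequality for Covert Communications with Arbitrary Signalling in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we examine how much covertness a Kullback-Leibler (KL) constraint guarantees when the warden observes an arbitrary signal in independent Gaussian noise of known power. Let $p_0$ and $p_1$ be the warden's likelihood functions without and with a transmission, and let $\xi^*$ be his minimum detection error probability. We prove that $\xi^*\ge\erfc\big(\frac12\sqrt{1.085\,\Df}\big)$ for every blocklength and every signalling strategy. Hence $\Df\le2.89\epsilon^2$ ensures $\xi^*\ge1-\epsilon$, whereas Pinsker's inequality requires $2\epsilon^2$. A skewed two-point signal shows that $1.085$ cannot be replaced by $1.038$, nor $2.89$ by $3.03$. For large budgets $\delta$ we close this gap. Over all blocklengths and signalling strategies, the infimum of $\xi^*$ is $(1+o(1))\erfc(\sqrt\delta/2)$ under $\Df\le\delta$ as $\delta\to\infty$, and it is exactly $e^{-\delta}$ under $\Dr\le\delta$ when $\delta\ge\log5$. The main tool is a Pinsker-type inequality, with the optimal constant, for likelihood ratios that are log-convex with respect to a Gaussian measure.
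\end{abstract}

\section{Introduction}

In covert communications, Alice sends information to Bob while a warden, Willie, tests whether she is transmitting. Over additive white Gaussian noise (AWGN) channels, the amount of covert information grows as the square root of the blocklength \cite{bash}. The constant in this law is set by the covertness constraint \cite{wang,bloch}. The operational constraint is $\xi^*\ge1-\epsilon$, where $\xi^*$ is the least sum of Willie's two error probabilities. It is usually enforced through Pinsker's inequality, by requiring $\Df\le2\epsilon^2$ or $\Dr\le2\epsilon^2$.

Yan, Cong, Hanly and Zhou \cite{yan} compared these constraints. They showed that Gaussian signalling maximizes the mutual information under the first KL constraint but not under the second. They also observed numerically that both constraints are conservative, and asked for tighter lower bounds on $\xi^*$. The advantage of Pinsker's inequality is that it certifies any signalling strategy from the value of one divergence. We ask how far the budget $2\epsilon^2$ can be raised over AWGN channels without losing this advantage.

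Three lines of earlier work are related to this question. First, for particular signals the detection error can be evaluated directly. Yu, Wei and Luo \cite{yu} gave a formula for independent and identically distributed (i.i.d.) Gaussian inputs, and Tahmasbi and Bloch \cite{tahmasbi} used normal approximation to find the covert throughput of binary-input discrete channels under the exact constraint. Normal approximation of the log-likelihood ratio suggests $\xi^*\approx\erfc\big(\frac12\sqrt{\Df}\big)$, but gives no bound for a general codebook. Second, the best refinement of Pinsker's inequality for unrestricted pairs of distributions is known \cite{fedotov}. Its leading constant is still $2$, and fixing $p_0$ to be Gaussian does not change it \cite{ordentlich}. Third, divergences between Gaussian mixtures were compared in \cite{jia,lee,jung}, with dimension-free constants in \cite{lee}. Those inequalities bound a stronger divergence by a weaker one under restrictions on the mixing distribution, which is the direction opposite to Pinsker's. We know of no earlier improvement of Pinsker's constant that holds for all inputs of the AWGN channel.

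Our results concern an arbitrary signal that is independent of Willie's noise, at an arbitrary blocklength. They are as follows.
\begin{itemize}
\item We prove $\xi^*\ge\erfc\big(\frac12\sqrt{\kappa_0\Df}\big)$ with an explicit constant $\kappa_0\in(1.083,1.085)$. The inequality holds for all log-convex likelihood ratios, and $\kappa_0$ is optimal in that class. It raises the transmit power permitted in \cite[Theorem 1]{yan} by more than $20\%$.

\item We prove that the normal approximation is \textbf{not} a valid bound at any positive budget, and that two-point signalling rules out every constant up to $1.038$. For small $\epsilon$ and long blocks, no budget on $\Df$ that is valid for all signals gives $2.3\%$ more mutual information than ours.

\item We prove that the least $\xi^*$ under $\Df\le\delta$ is $(1+o(1))\erfc(\sqrt\delta/2)=e^{-\delta/4+o(\delta)}$ as $\delta\to\infty$. For unrestricted pairs it is at most $e^{-\delta}$.

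\item For $\Dr$, we prove that the largest valid budget also lies between $2.89\epsilon^2$ and $3.03\epsilon^2$ when $\epsilon$ is small. For $\epsilon\ge0.8$ it is exactly $-\log(1-\epsilon)$.
\end{itemize}
We do not determine the best constant for AWGN signalling within the interval $(1.038,1.085)$.

The proofs start from Ehrhard's inequality \cite{ehrhard}. Applying it to the distribution of a convex function of a Gaussian vector is a known idea, used for example by Paouris and Valettas \cite{paouris}. We then use a crossing argument in the style of Karlin and Novikoff \cite{karlin}. One bound for $\Dr$ also uses a convexity theorem of Chen \cite{chen}.

Section~II gives the model. Section~III proves the bound for $\Df$, and Section~IV shows how far it can be improved. Section~V treats $\Dr$. Section~VI converts the bounds into budgets, and Section~VII concludes.

\emph{Notation:} Logarithms are natural and $u_+=\max\{u,0\}$. The variable $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$, and $Q=1-\Phi$. We have $\erf(u)=1-\erfc(u)=2\Phi(\sqrt2u)-1$. We write $\E[X;A]=\E[X\mathbf 1_A]$ and
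\[
G(u)=\E(Z-u)_+=\varphi(u)-uQ(u),\qquad M(u)=\E(Z-u)_+^2=Q(u)-uG(u).
\]
Thus $G'=-Q$, $M'=-2G$, and $G(-u)=G(u)+u=\varphi(u)+u\Phi(u)$.

\section{System Model}

\subsection{Channel Model}

A signalling strategy consists of a blocklength $N\ge1$ and a random vector $\mathbf x\in\mathbb R^N$. We place no restriction on the distribution of $\mathbf x$. It may, for example, be uniform on a finite codebook. We normalize Willie's noise power to one, so that his noise is $\mathbf n_w\sim\mathcal N(0,I_N)$. Bob receives $\mathbf z=\mathbf x+\mathbf n_b$ with $\mathbf n_b\sim\mathcal N(0,\sigma_b^2I_N)$. Both noises are independent of $\mathbf x$.

\subsection{Binary Hypothesis Testing at Willie}

Willie knows the distribution of $\mathbf x$ and tests
\[
\mathcal H_0:\ \mathbf y=\mathbf n_w\qquad\text{against}\qquad\mathcal H_1:\ \mathbf y=\mathbf x+\mathbf n_w .
\]
Let $p_0$ and $p_1$ be the densities of the whole vector $\mathbf y$, and let $\E_0$ denote expectation under $p_0$. The likelihood ratio is
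\begin{equation}\label{eq:L}
L(y)=\frac{p_1(y)}{p_0(y)}=\E\exp\big(\langle\mathbf x,y\rangle-\|\mathbf x\|^2/2\big).
\end{equation}
It is positive and finite, and $\log L$ is convex by H\"older's inequality. We call any $L$ with these properties and $\E_0L=1$ a \emph{log-convex likelihood ratio}.

The minimum detection error probability is $\xi^*=\E_0\min\{1,L\}=1-V$, where
\[
V=\E_0(L-1)_+=\E_0(1-L)_+
\]
is the total variation. The two divergences are $\Df=\E_0F_1(L)$ and $\Dr=\E_0F_0(L)$, where
\[
F_1(u)=u\log u-u+1,\qquad F_0(u)=u-1-\log u
\]
are convex and nonnegative.

\subsection{Covertness Guaranteed by a KL Constraint}

For $\delta>0$, define
\[
\xi_{10}(\delta)=\inf\{\xi^*:\Df\le\delta\},\qquad \xi_{01}(\delta)=\inf\{\xi^*:\Dr\le\delta\}.
\]
The infima run over all signalling strategies, and hence over all $N$. These are the best possible replacements for the bound $1-\sqrt{\delta/2}$ used in \cite{yan}.

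\section{With $\Df\le\delta$ as the Covertness Constraint}

In this section, we prove our main bound. We first define its constant. For $s>0$, let $a=a(s)$ be the unique solution of $G(a)=s$. Then $\max\{Z,-a\}$ has mean $s$ and variance
\[
v(s)=\Phi(a)-s(a+s).
\]
We set $v(0)=1$, which is the limiting value. Since $a'(s)=-1/Q(a)$, we have
\begin{equation}\label{eq:vder}
v'(s)=-2(a+s),\qquad v''(s)=2\Phi(a)/Q(a).
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\kappa_0=\sup_{s\ge0}\frac{2\pi G(s)^2}{v(s)} .
\end{equation}

\begin{theorem}\label{thm:main}
For every $N$ and every log-convex likelihood ratio on $\mathbb R^N$, and in particular for every signalling strategy,
\begin{equation}\label{eq:main}
\xi^*\ge\erfc\Big(\tfrac12\sqrt{\kappa_0\,\Df}\Big).
\end{equation}
The constant satisfies $1.083<\kappa_0<1.085$, and consequently $\Df\ge2.89\,V^2$. In the class of log-convex likelihood ratios, $\kappa_0$ cannot be replaced by a smaller number.
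\end{theorem}

The proof has four steps. Section~III-A reduces the problem to a scalar family with two parameters. Sections~III-B and III-C bound the total variation and the divergence in this family, in such a way that one parameter cancels. Section~III-D optimizes over the other parameter.

\subsection{Reduction to a Single Observation}

\begin{lemma}\label{lem:red}
Let $L$ be a log-convex likelihood ratio with $V>0$. There exist $\theta>0$, $t\ge\theta/2$ and $k\in[0,1)$ such that
\begin{equation}\label{eq:H}
H=\max\{k,\ e^{\theta(Z-t)}\}
\end{equation}
satisfies $\E H=1$, $\E(H-1)_+=V$, and $\E F_j(H)\le\E_0F_j(L)$ for $j=0,1$.
\end{lemma}

\begin{IEEEproof}
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Ehrhard's inequality \cite{ehrhard} states that, for closed convex sets $A,B$ of positive measure and $0<\lambda<1$,
\[
\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).
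\]
Put $q(z)=\min\{u:\gamma(\log L\le u)\ge\Phi(z)\}$. This function is finite and nondecreasing, and $q(Z)$ has the distribution of $\log L$ under $p_0$. Take $A=\{\log L\le q(z)\}$ and $B=\{\log L\le q(z')\}$. On $\lambda A+(1-\lambda)B$ we have $\log L\le\lambda q(z)+(1-\lambda)q(z')$, and this set has measure at least $\Phi(\lambda z+(1-\lambda)z')$. Hence $q$ is convex.

Since $V>0$, the function $q$ takes both signs, so $q(t)=0$ for some $t$. Choose $\theta>0$ such that $\ell(z)=\theta(z-t)$ satisfies $\E(e^{\ell(Z)}-1)_+=V$. Then $e^q\varphi$ and $e^\ell\varphi$ have the same integral over $(t,\infty)$, so $q(z_1)=\ell(z_1)$ for some $z_1>t$. By convexity,
\begin{equation}\label{eq:cross}
q\le\ell\ \text{ on }[t,z_1],\qquad q\ge\ell\ \text{ outside }[t,z_1].
\end{equation}
In particular $\E(1-e^{\ell(Z)})_+\ge V$. By continuity, some $k\in[0,1)$ gives $\E(1-H)_+=V$. Then $e^{q(Z)}-H$ has zero expectation on each of $\{Z<t\}$ and $\{Z>t\}$. Thus $\E H=1$. Also $e^{\theta^2/2-\theta t}=\E e^{\ell(Z)}\le1$, which gives $t\ge\theta/2$.

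Let $F$ be $F_0$ or $F_1$. We have $F(e^q)-F(H)\ge F'(H)(e^q-H)$. On $\{Z>t\}$, \eqref{eq:cross} shows that the right side is at least $F'(e^{\ell(z_1)})(e^q-H)$. On $\{Z<t\}$ with $k>0$, it is at least $F'(k)(e^q-H)$, because $e^q\ge H$ wherever $H>k$. Both lower bounds integrate to zero. If $k=0$, then $e^q\ge H$ on $\{Z<t\}$ with equal integrals, so $e^q=H$ there. Hence $\E F(e^{q(Z)})\ge\E F(H)$.
\end{IEEEproof}

We describe the family \eqref{eq:H} by $\theta$ and
\[
s=t-\theta/2\ge0,\qquad\text{and we write}\qquad w=e^{-\theta s}.
\]
The condition $\E H=1$ determines $k$ from $(\theta,s)$, and $k=0$ exactly when $s=0$. We will use the identities
\begin{equation}\label{eq:id}
e^{\theta(z-t)}\varphi(z)=w\,\varphi(z-\theta),\qquad
\varphi(t+u)=\sqrt w\,e^{-\theta^2/8-\theta u/2}\varphi(s+u).
\end{equation}

\subsection{An Upper Bound on the Total Variation}

\begin{lemma}\label{lem:V}
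The quantity $V=\E(H-1)_+$ satisfies
\[
V\le w\,\Phi(\theta-t)\qquad\text{and}\qquad V\le\erf\Big(\tfrac12\theta\sqrt{\pi w}\,G(s)\Big)\le\erf(\theta/\sqrt8).
\]
\end{lemma}

\begin{IEEEproof}
The first bound is $V\le\E[H;Z>t]$. Next, \eqref{eq:id} gives $V=\sqrt w\,J(s)$, where
\[
J(s)=e^{-\theta^2/8}\int_0^\infty2\sinh(\theta u/2)\,\varphi(s+u)\,du,\qquad J(0)=\erf(\theta/\sqrt8).
\]
The ratio $J(s)/G(s)$ is the mean of the increasing function $2e^{-\theta^2/8}\sinh(\theta u/2)/u$ under the density on $(0,\infty)$ proportional to $u\varphi(u)e^{-su}$. Its derivative in $s$ is minus the covariance of this function with $u$, and so is nonpositive. Hence
\[
V\le\lambda\erf(\theta/\sqrt8),\qquad \lambda=\sqrt w\,G(s)/G(0)=\sqrt{2\pi w}\,G(s)\le1 .
\]
Since $\erf$ is concave on $[0,\infty)$, we obtain $V\le\erf(\lambda\theta/\sqrt8)$.
\end{IEEEproof}

\subsection{A Lower Bound on the KL Divergence}

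\begin{lemma}\label{lem:D}
Let $D=\E F_1(H)$. Then $D\ge\frac12\theta^2w\,v(s)$ for $0\le s\le0.6$, and $D\ge\frac12\theta^2w\,M(s)$ for $s\ge0.6$.
\end{lemma}

\begin{IEEEproof}
For $s=0$ we have $D=\theta^2/2$. We now fix $s>0$ and regard all other quantities as functions of $\theta>0$. Define $b$ by $e^{\theta(b-t)}=k$, and put
\[
r=\theta-b,\qquad c=-\log k,\qquad d=\frac{c}{\theta w}.
\]
By \eqref{eq:id}, the condition $\E H=1$ can be written in either of the forms
\begin{equation}\label{eq:norm}
k\Phi(b)+w\Phi(r)=1,\qquad s=\frac1\theta\log\E e^{\theta(Z-r)_+}.
\end{equation}
The last expression is smooth, is nondecreasing in $\theta$, has a negative derivative in $r$, and tends to $G(r)$ as $\theta\downarrow0$. Therefore $r$ is a smooth nondecreasing function of $\theta$, and $r\to a=a(s)$ as $\theta\downarrow0$.

Since $\log H+c=\theta(Z-b)_+$, we have
\begin{equation}\label{eq:Dc}
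D+c=\theta w\,G(-r),\qquad\text{and hence}\qquad d\le G(-r).
\end{equation}
The derivative $\partial_\theta H$ equals $-k\,\partial_\theta c$ on $\{Z<b\}$ and $(Z-\theta-s)H$ on $\{Z>b\}$. From $\E\,\partial_\theta H=0$ we get
\begin{equation}\label{eq:cder}
k\Phi(b)\,\partial_\theta c=w\big(\varphi(r)-s\Phi(r)\big).
\end{equation}
Using $\E\,\partial_\theta H=0$ again, and then Gaussian integration by parts,
\[
\partial_\theta D=\E[(\log H+c)\,\partial_\theta H]=\theta w\,\E[(Z+r)_+(Z-s)]=\theta w\Phi(r)-s(D+c).
\]
It follows that
\begin{equation}\label{eq:ode}
\partial_\theta(D/w)=\theta\big(\Phi(r)-sd\big).
\end{equation}

\emph{The range $s\le0.6$.} Since $D\ge0$, integration of \eqref{eq:ode} gives the claim once we show that
\begin{equation}\label{eq:goal}
\Phi(r)-sd\ge v(s)\qquad\text{for all }\theta>0 .
\end{equation}
Let $h(u)=\Phi(u)-sG(-u)$, so that $h(a)=v(s)$ and $h'(u)=\varphi(u)-s\Phi(u)$. The ratio $\varphi/\Phi$ decreases strictly from $\infty$ to $0$. Thus $h'$ has one zero $r_*$, is positive before it, and is negative after it. We have $a<r_*$ because $h'(a)=Q(a)G(-a)>0$. Substituting $\varphi(r_*)=s\Phi(r_*)$ gives
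\begin{equation}\label{eq:hmax}
h(r_*)=\Phi(r_*)\big(1-s^2-sr_*\big)\ge v(s).
\end{equation}
We distinguish three cases.

Case 1: $r\le r_*$. Since $r\ge a$, \eqref{eq:Dc} gives $\Phi(r)-sd\ge h(r)\ge h(a)=v(s)$.

Case 2: $r>r_*$ and $\theta\le1/s$. Choose $\theta_*<\theta$ at which $r$ equals $r_*$. On $[\theta_*,\theta]$, the function $c$ is nonincreasing by \eqref{eq:cder}, and $e^{\theta s}/\theta$ is decreasing. Their product $d$ is therefore nonincreasing. Hence $\Phi(r)-sd$ is at least its value at $\theta_*$, to which Case~1 applies.

Case 3: $r>r_*$ and $\theta>1/s$. Now $w<1/e$, and \eqref{eq:norm} gives $k\ge1-w\Phi(r)$. By convexity, $-\log(1-u)\le\frac54u$ on $[0,1/e]$. Hence $c\le\frac54w\Phi(r)$ and $sd\le\frac54s^2\Phi(r)$. Moreover, $\varphi(0.15)/\Phi(0.15)>0.7>s$, so $r_*>0.15\ge s/4$. By \eqref{eq:hmax},
\[
\Phi(r)-sd\ge\Phi(r_*)\big(1-\tfrac54s^2\big)\ge h(r_*)\ge v(s).
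\]
This proves \eqref{eq:goal}.

\emph{The range $s\ge0.6$.} We use only $D_+=\E[F_1(H);Z>t]\le D$. For $u\ge0$, Jensen's inequality gives
\[
F_1(e^u)=u^2\int_0^1\lambda e^{\lambda u}\,d\lambda\ge\tfrac12u^2e^{2u/3}\ge\tfrac12u^2e^{u/2}.
\]
With \eqref{eq:id}, this yields $D_+/w\ge\frac12\theta^2M(s)e^{\theta s/2-\theta^2/8}$, which proves the claim for $\theta\le4s$.

Differentiating as before, and using $F_1(1)=0$ and $\E[H\log H;Z>t]=D_++V$, we find $\partial_\theta D_+=\theta w\Phi(\theta-t)-s(D_++V)$. For $\theta\ge4s$ we have $\theta>t$, so Lemma~\ref{lem:V} gives
\[
\partial_\theta(D_+/w)=\theta\Phi(\theta-t)-sV/w\ge(\theta-s)\Phi(\theta-t)\ge\tfrac38\theta\ge\theta M(s).
\]
The last step uses $M(s)\le Q(0.6)<0.28$. Integrating from $4s$ completes the proof.
\end{IEEEproof}

\subsection{The Optimal Constant for Log-Convex Likelihood Ratios}

The decimals below are rounded. They require only values of $\varphi$ and $Q$ from a normal table.

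\begin{lemma}\label{lem:const}
We have $1.083<\kappa_0<1.085$. Moreover, $M(s)\ge6G(s)^2$ for $s\ge0.6$.
\end{lemma}

\begin{IEEEproof}
By the Cauchy-Schwarz inequality, $(M/G^2)'=2(MQ-G^2)/G^3\ge0$. As $M(0.6)=0.17305$ and $G(0.6)=0.16867$, the second claim follows.

For $a=0.73$ we have $s=s_0=0.135760$, and
\[
v(s_0)=0.649769,\qquad G(s_0)=0.334733,\qquad Q(s_0)=0.446005 .
\]
The ratio in \eqref{eq:kappa} is $1.0835$ at this point, which gives the lower bound.

Since $2\pi/5.792<1.085$, it remains to prove that $R(s)=v(s)-5.792\,G(s)^2\ge0$. For $s\ge0.6$, this follows from $v(s)\ge\E(Z-s)_+^2=M(s)$.

For $0<s\le0.18$ we have $a>0.55$, because $G(0.55)=0.1828$. By \eqref{eq:vder},
\[
\tfrac12R''(s)=\frac{\Phi(a)}{Q(a)}-5.792\big(Q(s)^2+G(s)\varphi(s)\big)\ge2.43-5.792\Big(\frac14+\frac1{2\pi}\Big)>0 .
\]
The values above give $R(s_0)>0.0007$ and $|R'(s_0)|<0.003$. Hence $R>0.0007-0.003\cdot0.14>0$ on $[0,0.18]$.

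On $[0.18,0.6]$ we use the convexity of both $v$ and $G^2$. It is enough that a tangent of $v$ exceeds $5.792\,G^2$ at both ends of an interval. The tangents corresponding to $a=0.5$ and $a=0$ are
\[
T_1(s)=0.553440-1.395593(s-0.197797),\qquad T_2(s)=0.340845-0.797885(s-0.398942).
\]
They cover $[0.18,0.29]$ and $[0.29,0.6]$, respectively:
\[
\begin{array}{c|ccc}
s&0.18&0.29&0.6\\\hline
5.792\,G(s)^2&0.5761&0.4241&0.1648\\
T_1(s)&0.5783&0.4248&\\
T_2(s)&&0.4278&0.1804
\end{array}
\]
This completes the proof.
\end{IEEEproof}

We now prove Theorem~\ref{thm:main}. We may assume $V>0$. Since $6>2\pi/\kappa_0$, Lemmas~\ref{lem:red}, \ref{lem:D} and \ref{lem:const} give, in both ranges of $s$,
\[
\kappa_0\,\Df\ge\kappa_0D\ge\pi\theta^2w\,G(s)^2 .
\]
Substituting this into Lemma~\ref{lem:V} proves \eqref{eq:main}. As $\erf(u)\le2u/\sqrt\pi$, we also get $\Df\ge(\pi/\kappa_0)V^2\ge2.89V^2$.

For optimality, note that $H=e^{\theta(\max\{Z,b\}-t)}$ is itself a log-convex likelihood ratio on $\mathbb R$. Fix $s>0$ and let $\theta\downarrow0$, so that $b\to-a$ and $t\to s$. Then $(H-1)/\theta\to\max\{Z,-a\}-s$, and this quotient is dominated by a multiple of $e^{2|Z|}$. We have $F_1(u)\le(u-1)^2$, and $F_1(u)\sim(u-1)^2/2$ as $u\to1$. Dominated convergence gives $V/\theta\to G(s)$ and $D/\theta^2\to v(s)/2$. Any admissible constant is at least $\lim\pi V^2/D=2\pi G(s)^2/v(s)$. Taking the supremum over $s$ completes the proof of Theorem~\ref{thm:main}.

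\section{How Far the Bound Can Be Improved}

Not every log-convex likelihood ratio has the form \eqref{eq:L}. In this section, we show that actual signalling strategies nevertheless come close to \eqref{eq:main}. A deterministic signal of energy $2\delta$ has $\Df=\delta$ and $\xi^*=\erfc(\sqrt\delta/2)$, which is the value given by normal approximation. We first show that this is never the worst case, and then that it is asymptotically the worst case for large $\delta$.

\subsection{A Benchmark $p(x)$: Skewed Two-Point Signalling}

\begin{theorem}\label{thm:ex}
\emph{(i)} For every $\delta>0$, we have $\xi_{10}(\delta)<\erfc(\sqrt\delta/2)$.

\emph{(ii)} Let $N=1$, and let $\mathbf x=5\eta$ with probability $1-\eta$ and $\mathbf x=-1$ with probability $\eta$. Then
\[
\lim_{\eta\downarrow0}\frac{\pi V^2}{\Df}=\lim_{\eta\downarrow0}\frac{\pi V^2}{\Dr}>1.038 .
\]
In particular, \eqref{eq:main} fails for some signalling strategy if $\kappa_0$ is replaced by $1.038$.
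\end{theorem}

\begin{IEEEproof}
(i) Let $N=1$, $\mu=\sqrt{2\delta}$ and $B=1/\varphi(\mu/2)$. Send $\mu+\eta B$ with probability $1-\eta$ and $-B$ with probability $\eta$. Let $p$ be the density of $\mathcal N(\mu,1)$. By the triangle inequality, the $L^2(p)$ norm of $p_1/p-1$ is at most
\[
\big(e^{\eta^2B^2}-1\big)^{1/2}+\eta\big(e^{(B+\mu)^2}-1\big)^{1/2}=O(\eta).
\]
Thus $\mathcal D(p_1\|p)=O(\eta^2)$, and
\[
\Df=\mathcal D(p_1\|p)+\mu\,\E\mathbf x-\mu^2/2=\delta-\eta\mu^2+O(\eta^2).
\]
The test $\{y>\mu/2\}$ gives
\[
V\ge(1-\eta)\Phi(\mu/2+\eta B)-Q(\mu/2)=\erf(\sqrt\delta/2)+\eta\,Q(\mu/2)+O(\eta^2).
\]
A sufficiently small $\eta$ proves the claim.

(ii) Here $L(y)=(1-\eta)e^{5\eta y-25\eta^2/2}+\eta e^{-y-1/2}$, so
\[
(L(y)-1)/\eta\to g(y)=5y+e^{-y-1/2}-1 .
\]
For $\eta\le1/5$ we have $|L-1|\le C\eta e^{2|y|}$ and $1/L\le Ce^{|y|}$, with an absolute constant $C$. Also $F_1(u)\le(u-1)^2$ and $F_0(u)\le(u-1)^2/u$. By dominated convergence, $V/\eta\to\E g(Z)_+$, and each divergence divided by $\eta^2$ tends to $\frac12\E g(Z)^2=\frac12(14+e)$. Integrating $g$ over $\{Z>0.1\}\cup\{Z<-3.4\}$ gives
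\[
\E g(Z)_+\ge\big[5\varphi(0.1)+Q(1.1)-Q(0.1)\big]+\big[Q(2.4)-Q(3.4)-5\varphi(3.4)\big].
\]
The two brackets equal $1.660257$ and $0.001700$. Both limits therefore exceed $2\pi(1.66195)^2/(14+e)>1.038$.
\end{IEEEproof}

\subsection{Large Budgets}

\begin{theorem}\label{thm:large}
As $\delta\to\infty$, we have $\xi_{10}(\delta)=(1+o(1))\erfc(\sqrt\delta/2)$.
\end{theorem}

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:ex}(i). For the lower bound, consider any strategy with $\Df\le\delta$ and $\xi^*\le\erfc(\sqrt\delta/2)\le e^{-\delta/4}$, and apply Lemma~\ref{lem:red}. All implied constants below are absolute.

By Lemma~\ref{lem:V}, we have $w\ge V\ge1-e^{-\delta/4}$, and $\theta\ge1$ for large $\delta$. Hence $s\le\theta s=O(e^{-\delta/4})$. For small $s>0$ we have $a>0$ and $s=G(a)\le\varphi(a)$. Thus \eqref{eq:vder} gives $|v'(s)|=O(\sqrt{\log(1/s)})$, and so $v(s)=1-O(\sqrt s)$. Lemma~\ref{lem:D} now yields
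\[
\theta^2\le\frac{2\delta}{w\,v(s)}\le2\delta\big(1+O(e^{-\delta/8})\big).
\]
By Lemma~\ref{lem:V}, $\xi^*\ge\erfc(\theta/\sqrt8)\ge\erfc\big(\sqrt\delta/2+O(\sqrt\delta e^{-\delta/8})\big)$. The logarithmic derivative of $\erfc$ at $u\ge0$ is $O(1+u)$. Therefore $\xi^*\ge\big(1-O(\delta e^{-\delta/8})\big)\erfc(\sqrt\delta/2)$.
\end{IEEEproof}

\section{With $\Dr\le\delta$ as the Covertness Constraint}

In this section, we show that the other divergence admits the same leading-order improvement for small budgets. For large budgets it guarantees much less covertness than $\Df$, and we determine this guarantee exactly.

\begin{theorem}\label{thm:rev}
\emph{(i)} For every $\delta>0$, we have $\xi_{01}(\delta)\ge\exp\big(-\sqrt{\kappa_0\delta/\pi}-\delta\big)$.

\emph{(ii)} For every $\delta\ge\log5$, we have $\xi_{01}(\delta)=e^{-\delta}$.
\end{theorem}

\begin{IEEEproof}
Take a strategy with $\Dr\le\delta$ and $V>0$. Let $H$ be given by Lemma~\ref{lem:red}, and put
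\[
f=\log H=\theta(\max\{Z,b\}-t),
\]
with $b=-\infty$ if $k=0$. Then $0\le-\E f=\E F_0(H)\le\delta$ and $\xi^*=\E\min\{1,H\}$.

(i) Chen \cite[Theorem 1]{chen} proved the following. If $f$ is a convex function of a standard Gaussian vector and $\E e^{\lambda f}<\infty$ for all $\lambda>0$, then $\psi(\lambda)=\lambda^{-1}\log\E e^{\lambda f}$, with $\psi(0)=\E f$, is convex on $\mathbb R$. In our case $\psi(1)=0$, so
\[
\tfrac12\Var f=\psi'(0)\le\psi(1)-\psi(0)\le\delta .
\]
Let $m=\E\max\{Z,b\}\ge0$, so that $\Var f=\theta^2v(m)$. Since $\E f\le0$, the definition \eqref{eq:kappa} gives
\[
\E f_+\le\E(f-\E f)_+=\theta G(m)\le\sqrt{\kappa_0\Var f/(2\pi)}\le\sqrt{\kappa_0\delta/\pi}.
\]
By Jensen's inequality, $\xi^*=\E e^{f-f_+}\ge\exp(\E f-\E f_+)$, which proves (i).

(ii) If $\xi^*>1/5$, then $\xi^*>e^{-\delta}$. Suppose that $\xi^*\le1/5$, and put $K=1/\xi^*$ and $\alpha=Q(t)$. Then $\E[H;Z<t]=\xi^*-\alpha$. The tangent inequality $-\log H\ge\log K+1-KH$ gives
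\[
\E[-f;Z<t]\ge\log K+\alpha(K-\log K-1).
\]
Since $\theta\le2t$ and $Q(t)-tG(t)=M(t)\ge0$, we also have $\E[f;Z>t]=\theta G(t)\le2\alpha$. Hence
\[
\delta\ge-\E f\ge\log K+\alpha(K-\log K-3)\ge\log K,
\]
where the last step uses $K\ge5$. Thus $\xi^*\ge e^{-\delta}$.

Conversely, let $N=1$, and send $0$ with probability $e^{-\delta}$ and $A$ otherwise. Then $L\ge e^{-\delta}$, so $\Dr\le\delta$. The test $\{y>A/2\}$ gives $\xi^*\le e^{-\delta}+2Q(A/2)$. Letting $A\to\infty$ completes the proof.
\end{IEEEproof}

\section{Covertness Budgets and Numerical Results}

For $0<\epsilon<1$, let $\delta_{10}(\epsilon)=\sup\{\delta:\xi_{10}(\delta)\ge1-\epsilon\}$, and define $\delta_{01}(\epsilon)$ in the same way. These are the limits to which the budget $2\epsilon^2$ can be raised while remaining valid for all signalling strategies. Put
\[
\Delta(\epsilon)=4\big(\erf^{-1}\epsilon\big)^2\ge\pi\epsilon^2 .
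\]

\begin{corollary}\label{cor:budget}
For every $\epsilon\in(0,1)$,
\[
2.89\epsilon^2<\Delta(\epsilon)/1.085\le\delta_{10}(\epsilon)\le\Delta(\epsilon).
\]
For all sufficiently small $\epsilon$, both $\delta_{10}(\epsilon)$ and $\delta_{01}(\epsilon)$ lie between $2.89\epsilon^2$ and $3.03\epsilon^2$. For $\epsilon\ge0.8$, we have $\delta_{01}(\epsilon)=-\log(1-\epsilon)$.
\end{corollary}

\begin{IEEEproof}
The first claim follows from Theorems~\ref{thm:main} and \ref{thm:ex}(i), and the last from Theorem~\ref{thm:rev}(ii). Theorem~\ref{thm:rev}(i) gives $\delta_{01}(\epsilon)\ge(\pi/\kappa_0-o(1))\epsilon^2$. Finally, take $\eta=1.0001\,\epsilon/\E g(Z)_+$ in Theorem~\ref{thm:ex}(ii). For small $\epsilon$ this gives $V>\epsilon$, while both divergences are below $3.03\epsilon^2$ because $\pi/1.038<3.027$.
\end{IEEEproof}

We next consider the mutual information. By \cite[Theorem 1]{yan}, the i.i.d.\ input that maximizes $I(\mathbf x;\mathbf z)$ subject to $\Df\le\delta$ is zero-mean Gaussian. Its power $P=P(\delta)$ solves $P-\log(1+P)=2\delta/N$, and its mutual information is $I_N(\delta)=\frac N2\log(1+P/\sigma_b^2)$.

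\begin{corollary}\label{cor:mi}
Let $\delta_\epsilon=\Delta(\epsilon)/1.085$. For every $N$ and every $\epsilon\in(0,1)$, we have $P(\delta_\epsilon)>1.2\,P(2\epsilon^2)$. Moreover,
\[
\lim_{N\to\infty}\frac{I_N(\delta_\epsilon)}{I_N(2\epsilon^2)}>1.2,\qquad
\lim_{N\to\infty}\frac{I_N(\delta_{10}(\epsilon))}{I_N(\delta_\epsilon)}<1.042 .
\]
For all sufficiently small $\epsilon$, the second limit is below $1.023$.
\end{corollary}

\begin{IEEEproof}
The function $(P-\log(1+P))/P^2=\int_0^1u(1+Pu)^{-1}du$ is decreasing, so $P(\delta)/\sqrt\delta$ is increasing. Also, $I_N(\delta)\sim\sqrt{N\delta}/\sigma_b^2$ as $N\to\infty$. The claims now follow from Corollary~\ref{cor:budget}, since $\sqrt{2.89/2}>1.2$, $\sqrt{1.085}<1.042$, and $\sqrt{3.03\cdot1.085/\pi}<1.023$.
\end{IEEEproof}

At no value of $\epsilon$ can the budget $\delta_\epsilon$ be obtained from an inequality for unrestricted pairs, including the optimal one of \cite{fedotov}. To see this, we exhibit pairs with total variation $\epsilon$ and divergence below $\delta_\epsilon$. For $\epsilon\le1/2$, take the Bernoulli distributions with parameters $1/2+\epsilon$ and $1/2$. Their divergence is a power series in $\epsilon^2$ with nonnegative coefficients and no constant term, so it is at most $4\epsilon^2\log2<2.89\epsilon^2$. For $\epsilon>1/2$, take the parameters $1$ and $1-\epsilon$, and put $u=\erf^{-1}\epsilon>0.47$. Jensen's inequality applied to $\erfc(u)=e^{-u^2}\E e^{-\sqrt2u|Z|}$ shows that their divergence satisfies
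\[
-\log(1-\epsilon)\le u^2+2u/\sqrt\pi<4u^2/1.085=\delta_\epsilon .
\]
Table~\ref{tab} compares these budgets.

\begin{table}[ht]
\caption{Budgets on $\Df$ for ensuring $\xi^*\ge1-\epsilon$ (rounded)}
\label{tab}
\centering
\begin{tabular}{c||c|c|c|c}\hline
$\epsilon$&Pinsker, $2\epsilon^2$&Upper limit for&Valid for all AWGN&Upper limit for AWGN\\
&&unrestricted pairs&signalling, $\delta_\epsilon$&signalling, $\Delta(\epsilon)$\\\hline\hline
0.05&0.00500&0.00501&0.00725&0.00786\\
0.1&0.0200&0.0201&0.0291&0.0316\\
0.2&0.0800&0.0823&0.1183&0.1284\\
0.9&1.62&2.30&4.99&5.41\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

In this work, we proved that a KL constraint guarantees more covertness in independent Gaussian noise than Pinsker's inequality indicates. For every blocklength and signalling strategy, the budget $2\epsilon^2$ on $\Df$ can be replaced by $4(\erf^{-1}\epsilon)^2/1.085$. This is within a factor $1.085$ of the best possible budget at every $\epsilon$, and within a factor $1.05$ for small $\epsilon$. For large budgets, we found the least detection error probability up to a factor $1+o(1)$ under $\Df$ and exactly under $\Dr$, and the two exponents differ by a factor of four. The constant $\kappa_0$ is optimal for log-convex likelihood ratios. Any further reduction for AWGN signalling must therefore use more of the structure of \eqref{eq:L}, and it cannot reach $1.038$.

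\end{document}
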